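\documentclass{amsart}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\Real}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\bX}{\mathbf X}
\newcommand{\hX}{\widehat{\mathbf X}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\maxnorm}[1]{\|#1\|_\infty}
\newcommand{\spn}[1]{|#1|_{\mathrm{sp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Price of Convergence in Factored Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Factored value iteration secures convergence by shrinking its projection
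operator, which distorts even the value functions that the basis can
represent. We ask how many parameters approximate value iteration needs if it
must converge on every Markov decision process, and must return the optimal
value function whenever that is a sum of local-scope functions. For $m$ state
variables the answer is $e^{(\alpha+o(1))m}$, and we determine $\alpha$ for
every discount factor $\gamma$, scope size and domain size. For sums of
single-variable functions, $\alpha$ is the capacity of the channel that keeps
a symbol with probability $\gamma$ and otherwise redraws it uniformly. The
lower bound holds for all continuous approximators and fitting rules, linear
or not. It is attained by linear interpolation from a uniform sample of
states. If convergence is required only when the optimal value function is
factored, then polynomially many parameters suffice for $\gamma<1/2$, and
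exponentially many are needed for $\gamma>1/2$.
\end{abstract}

\maketitle

\section{Introduction}

A Markov decision process (MDP) with $m$ state variables of $n$ values each
has $N=n^m$ states, and exact value iteration stores one number for each of
them. Factored MDPs (fMDPs) describe such processes compactly
\cite{Boutilier00}, and their value functions are commonly approximated by sums
of functions of a few variables \cite{Guestrin03}. The standard methods for
finding the weights of such a sum rely on linear programming.

Szita and L\H{o}rincz \cite{Szita08} proposed to use value iteration instead.
Their algorithm, factored value iteration (FVI), alternates Bellman updates on
a uniform sample of states with a projection that is scaled down until it does
not expand the max-norm. They show that the iteration then converges, and they
bound its error by the amount by which the projection moves the optimal value
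function $v^*$. From this they infer that the result is good when the basis
represents $v^*$ well. This last step needs a projection that leaves
representable functions in place, and scaling destroys that property. One may
hope to restore it with additional basis functions, a non-linear fitting rule,
or a non-linear approximator. This leads to our question: \emph{how many
parameters does value iteration need in order to be both convergent and exact
on factored value functions?}

We answer it up to a factor $e^{o(m)}$. For example, take binary variables and
discount factor $0.9$. Sums of single-variable functions form a space of
dimension $m+1$, yet a convergent iteration that is exact on them needs
$N^{0.713\ldots+o(1)}$ parameters, and this many are enough. Non-linearity does
not lower the exponent, and the uniform sampling used by FVI attains it.

Section~\ref{s:schemes} defines approximation schemes and shows that
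convergence forces a Lipschitz condition on them. Section~\ref{s:main} contains
the main theorem and two results on weaker requirements. Earlier work is
discussed in Section~\ref{s:related}, and Section~\ref{s:conc} concludes. The
longer proofs are in the Appendix.

\section{Approximation Schemes for Value Iteration}\label{s:schemes}

\subsection{Factored Markov decision processes}

The state space is $\bX=X_1\times\dots\times X_m$, where $|X_i|=n\ge2$. An MDP
on $\bX$ has a finite action set, rewards $R(\bx,a)$, transition probabilities
$P(\by\mid\bx,a)$ and a discount factor $\gamma\in(0,1)$. Its Bellman operator
\[
 (\cT v)(\bx)=\max_a\Bigl(R(\bx,a)+\gamma\sum_{\by}P(\by\mid\bx,a)v(\by)\Bigr)
\]
is a max-norm $\gamma$-contraction of $\Real^N$ with fixed point $v^*$. Let
$\one$ be the constant function $1$. Since
$\cT(v+c\one)=\cT v+\gamma c\one$, the operator is also a $\gamma$-contraction
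in the seminorm
\[
 \spn{v}:=\tfrac12(\max v-\min v)=\min_c\maxnorm{v-c\one}.
\]

Let $\cF_d$ be the linear span of the functions that depend on at most $d$
variables. Its dimension is $O(m^d)$ for fixed $n$ and $d$. We call the members
of $\cF_1$ \emph{additive}. In an fMDP, each $R(\cdot,a)$ is a sum of
local-scope functions, and the next values of the variables are drawn
independently, each according to the action and a few current variables. We
call an fMDP \emph{simple} if its rewards are additive and its next-state
distribution depends on the action alone.

Rows of matrices are treated as signed measures on $\bX$. We write $L_\bx$ for
row $\bx$ of $L$, $\delta_\bx$ for a point mass, and
$\ip{\mu}{v}=\sum_\bz\mu(\bz)v(\bz)$. Logarithms are natural.

\subsection{Approximate value iteration}

\begin{definition}
A \emph{scheme with $K$ parameters} consists of a fitting rule
$\cG:\Real^N\to\Real^K$ and an approximator $\cH:\Real^K\to\Real^N$. We put
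$\Pi=\cH\circ\cG$. The scheme is \emph{continuous} (\emph{linear}) if both maps
are. It \emph{reads} $\hX\subseteq\bX$ if $\cG v$ depends only on the
restriction of $v$ to $\hX$.
\end{definition}

Every scheme reads $\bX$. In \cite{Szita08}, $\cH$ is a matrix $H$ whose
columns are the basis functions, and $\hX$ is the sample. When both maps are
non-linear, some regularity is needed for $K$ to mean anything, because a
bijection $\Real^N\to\Real$ would store the whole table in one parameter.

Approximate value iteration is the recursion $w_{t+1}=\cG\cT\cH w_t$. In terms
of value functions it reads
\begin{equation}\label{e:avi}
 v_{t+1}=\Pi\cT v_t .
\end{equation}

\begin{definition}
A scheme \emph{converges on} an MDP if \eqref{e:avi} tends to one and the same
limit from every $v_0\in\Real^N$. It is \emph{$\gamma$-convergent} if it
converges on every MDP on $\bX$ with discount factor $\gamma$. It is
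\emph{$d$-exact} if $\Pi f=f$ for all $f\in\cF_d$.
\end{definition}

This is the notion of convergence in \cite[Lemma 2.1]{Szita08}. Exactness has
the following meaning.

\begin{lemma}
A continuous $\gamma$-convergent scheme is $d$-exact if and only if its limit
is $v^*$ on every MDP with discount factor $\gamma$ and $v^*\in\cF_d$.
\end{lemma}
\begin{proof}
The limit is the only fixed point of $\Pi\cT$, so it equals $v^*$ if and only
if $\Pi v^*=v^*$. Every $f\in\cF_d$ occurs as $v^*$: take one action that
leaves the state unchanged and pays $(1-\gamma)f$.
\end{proof}

\subsection{Examples of schemes, exact and inexact}

Let the column space of $H$ contain $\cF_d$.

\textbf{Least-squares and max-norm fitting.} Both are $d$-exact, and neither
converges in general.

\textbf{Normalized linear mappings.} If $\maxnorm{HG}\le1$, as FVI requires,
then the scheme converges for every $\gamma$. Theorem~\ref{thm:inexact} shows
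how far from exact it must be.

\textbf{Constrained and $L_1$ fitting.} Three non-linear rules are presented in
\cite{Szita08} as convergent: least-squares and max-norm fitting subject to
$\maxnorm{Hw}\le\maxnorm{v}$, and $L_1$ fitting. All three are $d$-exact, so
they would settle our question with $K=\dim\cF_d$. However, the argument given
there concerns the inequality $\maxnorm{\Pi v}\le\maxnorm{v}$, which is weaker
than non-expansion when $\Pi$ is non-linear. For $L_1$ fitting with a general
$H$, even this inequality fails: $H=(2,1,1,1)^T$ and $v=\one$ give $w=1$. By
Theorem~\ref{thm:half}, each of the three rules has two fixed points on some
simple fMDP, if $\gamma>1/2$, $K$ is subexponential and $m$ is large.

\subsection{Convergence properties}

For an $N\times N$ matrix $L$ let
\[
 \tau(L):=\tfrac12\max_{\bx,\by}\|L_\bx-L_\by\|_1
   =\max\{\spn{Lu}:\maxnorm{u}\le1\}.
\]
The usual contraction argument gives a sufficient condition.

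\begin{lemma}\label{lem:suff}
If a linear scheme has $\Pi\one=\one$ and $\tau:=\tau(\Pi)<1/\gamma$, then it
is $\gamma$-convergent. If it is also $d$-exact, its limit $\bar v$ satisfies
\[
 \spn{\bar v-v^*}\le\frac{1+\tau}{1-\gamma\tau}\,\min_{f\in\cF_d}\maxnorm{v^*-f}.
\]
\end{lemma}
\begin{proof}
We have $\spn{\Pi u}\le\tau\spn{u}$, so $\Pi\cT$ is a contraction modulo
constants. Fix a state $\bx_0$ and write $v_t=\tilde v_t+b_t\one$ with
$\tilde v_t(\bx_0)=0$. Then $\tilde v_t$ has a limit independent of $v_0$. So
does $b_t$, because $b_{t+1}=\gamma b_t+(\Pi\cT\tilde v_t)(\bx_0)$. Finally,
$\spn{\bar v-v^*}\le\gamma\tau\spn{\bar v-v^*}+\spn{\Pi v^*-v^*}$, and
exactness lets us replace $v^*$ by $v^*-f$ in the last term.
\end{proof}

Our first result is a converse with the same constant. It does not assume that
$\Pi$ is linear or that it commutes with adding constants.

\begin{lemma}\label{lem:lip}
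Suppose that a continuous scheme reads $\hX\neq\emptyset$ and converges on
every simple fMDP with $|\hX|$ actions and discount factor $\gamma$. Then
\[
 \gamma\,\spn{\Pi u-\Pi u'}\le\maxnorm{u-u'}\qquad\text{for all }u,u'\in\Real^N.
\]
\end{lemma}

The proof is in Appendix~\ref{app:lip}.

\section{The number of parameters}\label{s:main}

\subsection{The exponent}

For $-\frac1{n-1}\le\theta\le1$, consider the $n$-ary symmetric channel applied
to each variable:
\[
 W_{\theta,\bx}(\bz):=\prod_{i=1}^m
   \Bigl(\theta\cdot 1\{\bz[i]=\bx[i]\}+\frac{1-\theta}{n}\Bigr).
\]
For $\theta\ge0$ it keeps a variable with probability $\theta$ and otherwise
redraws it uniformly. Its capacity per variable is
\[
 I_n(\theta):=\frac{1+(n-1)\theta}{n}\log\bigl(1+(n-1)\theta\bigr)
   +\frac{(n-1)(1-\theta)}{n}\log(1-\theta).
\]
This function is continuous and strictly convex, with $I_n(0)=0$ and
$I_n(1)=\log n$. Pinsker's inequality gives $I_n(\theta)\ge\theta^2/2$. For
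$0<\alpha\le\log n$, the set $S_\alpha:=\{\theta:I_n(\theta)\le\alpha\}$ is
thus an interval around $0$. Define
\[
 \Lambda_d(\alpha):=\max\bigl\{Q(1):\ \deg Q\le d,\ Q(0)=0,\
     |Q|\le1\text{ on }S_\alpha\bigr\},
\]
where $Q$ ranges over real polynomials. Let $T_k$ be the Chebyshev polynomial
of degree $k$.

\begin{lemma}\label{lem:Lambda}
Let $0<\alpha<\log n$, and let $\rho$ be the right endpoint of $S_\alpha$.
\begin{enumerate}
\item[(i)] There are $\theta_0=0$, $\theta_1,\dots,\theta_d\in S_\alpha$ and
reals $c_0,\dots,c_d$ such that $Q(1)=\sum_{j=0}^dc_jQ(\theta_j)$ whenever
$\deg Q\le d$, and
\[
 \sum_{j=1}^d|c_j|=\Lambda_d(\alpha),\qquad 1+|c_0|\le\Lambda_d(\alpha).
\]
\item[(ii)] On $(0,\log n]$, the function $\Lambda_d$ decreases continuously
and strictly from $\infty$ to $1$.
\item[(iii)] $S_\alpha\subseteq[-\rho,\rho]$ and $\Lambda_1(\alpha)=1/\rho$. If
$n=2$, then
\[
 \Lambda_d(\alpha)=\begin{cases}T_d(1/\rho)&\text{for odd }d,\\
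 T_{d/2}\bigl((1+\cos\frac\pi d)\rho^{-2}-\cos\frac\pi d\bigr)&\text{for even }d.
 \end{cases}
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:Lambda}. By (ii), there is a unique
$\alpha_d^*(\gamma)\in(0,\log n)$ with
\[
 \gamma\,\Lambda_d\bigl(\alpha_d^*(\gamma)\bigr)=1 .
\]
By (iii), $\alpha_1^*(\gamma)=I_n(\gamma)$, and for binary variables
$\alpha_2^*(\gamma)=I_2(\sqrt\gamma)$.

\subsection{Convergent and exact schemes}

\begin{theorem}\label{thm:main}
Fix $n\ge2$, $d\ge1$ and $\gamma\in(0,1)$. As $m\to\infty$, the least number of
parameters of a continuous, $\gamma$-convergent, $d$-exact scheme is
\[
 \exp\bigl((\alpha_d^*(\gamma)+o(1))\,m\bigr).
\]
More precisely:
\begin{enumerate}
\item[(a)] Let $\alpha<\alpha_d^*(\gamma)$ and let $m$ be large enough. If a
continuous $d$-exact scheme has at most $e^{\alpha m}$ parameters and reads
$\hX$, then there is a simple fMDP with $|\hX|$ actions and discount factor
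$\gamma$ on which it does not converge.
\item[(b)] Let $\alpha>\alpha_d^*(\gamma)$. Let $\hX$ be the set obtained from
$\lceil e^{\alpha m}\rceil$ independent uniform draws from $\bX$, and let $G$
be restriction to $\hX$. With probability tending to $1$, there is a matrix $H$
such that $GH$ is the identity and the scheme $(G,H)$ is $d$-exact and
$\gamma$-convergent. Its limit satisfies
$\spn{\bar v-v^*}\le C\min_{f\in\cF_d}\maxnorm{v^*-f}$, where $C$ depends only
on $n,d,\gamma,\alpha$.
\end{enumerate}
\end{theorem}

For a scheme that reads polynomially many states, as FVI does, the fMDP in (a)
has polynomially many table entries. Table~\ref{t:exp} lists some values of the
exponent.

\begin{table}[ht]
\caption{For binary variables, $N^{\kappa+o(1)}$ parameters are necessary and
sufficient. The entries are $\kappa=\alpha_d^*(\gamma)/\log2$,
rounded.}\label{t:exp}
\begin{tabular}{c|ccc}
 &$\gamma=0.5$&$\gamma=0.9$&$\gamma=0.99$\\ \hline
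 $d=1$&0.189&0.714&0.955\\
 $d=2$&0.399&0.828&0.975\\
 $d=3$&0.737&0.947&0.993
\end{tabular}
\end{table}

Part (a) is proved in Appendix~\ref{app:lower}. The idea is as follows. By
Lemma~\ref{lem:lip}, $\Pi$ is differentiable almost everywhere modulo
constants, and its derivatives have rank at most $K$ and $\tau\le1/\gamma$. A
matrix of this kind cannot place much of row $\bx$ on states that are strongly
correlated with $\bx$, for typical $\bx$. It must therefore recover $f(\bx)$ by
extrapolating from weakly correlated states, and $\Lambda_d$ measures how much
this extrapolation amplifies errors.

\subsection{Sampling}

Part (b) carries out such an extrapolation. For $f\in\cF_d$, the average
$\ip{W_{\theta,\bx}}{f}$ is a polynomial of degree at most $d$ in $\theta$, and
its value at $\theta=1$ is $f(\bx)$. Hence Lemma~\ref{lem:Lambda}(i) gives
\begin{equation}\label{e:extrap}
 f(\bx)=\sum_{j=0}^dc_j\ip{W_{\theta_j,\bx}}{f}.
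\end{equation}
A uniform sample whose rate exceeds the capacities $I_n(\theta_j)$ estimates
these averages for all $\bx$ at once. The term $j=0$ does not depend on $\bx$,
so it contributes nothing to $\tau$. Algorithm~\ref{alg} gives the
construction, and Appendix~\ref{app:upper} analyzes it. We bound its number of
parameters and make no claim about running time.

\begin{algorithm}[ht]
\caption{Value iteration with interpolation from a uniform sample.}\label{alg}
\begin{algorithmic}
\STATE \textit{\% inputs: rates $\alpha_d^*(\gamma)<\alpha'<\alpha''<\alpha$
 with $\alpha'<\log n$;}
\STATE \textit{\% nodes $\theta_j$ and coefficients $c_j$ of
 Lemma~\ref{lem:Lambda}(i) for the rate $\alpha'$}
\STATE draw $\bz_1,\dots,\bz_{N_1}$ uniformly, $N_1:=\lceil e^{\alpha m}\rceil$;
 \ $\hX:=\{\bz_1,\dots,\bz_{N_1}\}$
\STATE $\ell_{j,\bx}(\bz):=NW_{\theta_j,\bx}(\bz)$ if this is at most
 $e^{\alpha''m}$, and $0$ otherwise
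\STATE $\mu_{j,\bx}:=N_1^{-1}\sum_k\ell_{j,\bx}(\bz_k)\,\delta_{\bz_k}$;
 \ $\mu_0:=N_1^{-1}\sum_k\delta_{\bz_k}$;
 \ $\nu_\bx:=\sum_{j=0}^dc_j\mu_{j,\bx}$
\STATE find $g_\bx\in\cF_d$ with $\ip{\nu_\bx+g_\bx\mu_0}{f}=f(\bx)$ for all
 $f\in\cF_d$
\STATE $H_\bx:=\delta_\bx$ for $\bx\in\hX$, and $H_\bx:=\nu_\bx+g_\bx\mu_0$
 otherwise; \ $w_0:=0$
\FOR{$t=0,1,2,\dots$}
\STATE $w_{t+1}(\bz):=(\cT Hw_t)(\bz)$ for each $\bz\in\hX$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Relaxing exactness}

FVI keeps convergence and gives up exactness. For linear schemes and additive
functions we can determine what this saves.

\begin{theorem}\label{thm:inexact}
Fix $n\ge 2$, $\gamma\in(0,1)$ and $\epsilon\in[0,1)$. Consider linear
$\gamma$-convergent schemes with $\maxnorm{\Pi f-f}\le\epsilon\maxnorm{f}$ for
all $f\in\cF_1$. Their least number of parameters is
\[
 \exp\bigl((I_n((1-\epsilon)\gamma)+o(1))\,m\bigr).
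\]
Moreover, for $m\ge2$, every such scheme satisfies
\[
 (1-\epsilon)\gamma\le\sqrt{\frac{2\log(Km)}{m}}+\frac{6}{\sqrt m}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:inexact}. Thus a convergent linear scheme of
polynomial size moves some additive $f$ by $(1-o(1))\maxnorm f$. When $v^*=f$,
the error bound of \cite[Lemma 2.2]{Szita08} is asymptotically no better than
the bound for $G=0$.

\subsection{Relaxing convergence}

Alternatively, we may ask only that the iteration converge to $v^*$ when
$v^*\in\cF_d$, and allow any behavior on other MDPs. For $\gamma<1/2$, max-norm
fitting onto $\cF_d$ does this with $O(m^d)$ parameters, by the standard
estimate
\[
 \maxnorm{v_{t+1}-v^*}\le2\maxnorm{\cT v_t-v^*}\le2\gamma\maxnorm{v_t-v^*}.
\]
No scheme of subexponential size improves on the constant $1/2$. The next
theorem assumes neither exactness nor convergence, and its fMDP has only $K+1$
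actions even if the scheme reads every state.

\begin{theorem}\label{thm:half}
Let $1/2<\gamma<1$ and $K<\frac12\exp(mI_2(2\gamma-1))$. Consider a scheme with
$K$ parameters in which $\cH$ is linear or $\cG$ is continuous; the other map
is arbitrary. Then there is a deterministic simple fMDP with $K+1$ actions and
additive $v^*$ on which \eqref{e:avi} has a fixed point $v$ with
\[
 \spn{v-v^*}\ge\spn{v^*}=1 .
\]
\end{theorem}
\begin{proof}
Label the values of each variable by distinct numbers in $[-1,1]$, including
$\pm1$. By the Chernoff bound, for a given $\bz\in\{\pm1\}^m$ the fraction of
$\bz'\in\{\pm1\}^m$ with $|\bz\cdot\bz'|>(2\gamma-1)m$ is at most
$2e^{-mI_2(2\gamma-1)}$. So we can greedily choose $\bz_0,\dots,\bz_K$ with
$|\bz_a\cdot\bz_b|\le(2\gamma-1)m$ for $a\ne b$. The additive functions
$f_a(\bx)=\bz_a\cdot\bx/m$ then satisfy
\begin{equation}\label{e:close}
 \maxnorm{f_a\pm f_b}=1\pm\bz_a\cdot\bz_b/m\le2\gamma\qquad(a\ne b).
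\end{equation}

For $\lambda\in[-1,1]^{K+1}$ put $u_\lambda=\max_a\lambda_af_a$. We claim that
there are $\lambda$ and $j$ with $|\lambda_j|=1$ such that $v=\Pi u_\lambda$
and $\by=\lambda_j\bz_j$ satisfy $v(\by)\le v(-\by)$.

If $\cH$ is linear, the $K+1$ functionals $v\mapsto v(\bz_a)-v(-\bz_a)$ are
linearly dependent on its range. Hence there are signs $\lambda_a$ and weights
$\beta_a\ge0$, not all zero, such that
$\sum_a\beta_a(v(\lambda_a\bz_a)-v(-\lambda_a\bz_a))=0$ on that range. The
claim follows. If $\cG$ is continuous, the Borsuk--Ulam theorem gives $\lambda$
with $\maxnorm\lambda=1$ and $\cG u_\lambda=\cG u_{-\lambda}$. Choose $j$ with
$|\lambda_j|=1$. Then one of $\lambda$ and $-\lambda$ has the required
property.

Define an fMDP with actions $0,\dots,K$. Action $j$ leads to $\by_j=\by$, and
every other action $a$ leads to $\by_a=-\by$. The rewards are
$R(\bx,a)=\lambda_af_a(\bx)-\gamma v(\by_a)$. Then $\cT v=u_\lambda$, so $v$ is
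a fixed point of \eqref{e:avi}.

Let $f=\lambda_jf_j+b\one$, where $b$ solves $b=\gamma(1+b-v(\by))$. In
$\cT f$, action $j$ contributes $f$. An action $a\ne j$ contributes
\[
 \lambda_af_a+\gamma(-1+b-v(-\by))\one\le\lambda_af_a+(b-2\gamma)\one\le f,
\]
where the last step uses \eqref{e:close} and convexity of the norm. Hence
$v^*=f$ and $\spn{v^*}=1$. Finally, $(v^*-v)(\by)-(v^*-v)(-\by)\ge2$.
\end{proof}

If the scheme is convergent, then $v$ is its limit, and it is no closer to
$v^*$ than the best constant function. If the scheme is $1$-exact, then $v^*$
is a second fixed point.

\section{Related work}\label{s:related}

\subsection{Convergence of approximate value iteration}

Gordon \cite{Gordon95} proved convergence for max-norm non-expansions. He also
showed how a pair of targets whose difference is exaggerated by the fit can be
turned into a process without a unique fixed point. The first step of
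Appendix~\ref{app:lip} adapts his idea. The remaining steps are needed because
a general scheme may respond in an uncontrolled way to adding a constant.

Tsitsiklis and Van Roy \cite{Tsitsiklis96} proved convergence for interpolation
from representative states when the interpolation weights have $L_1$-norm below
$1/\gamma$. Lemma~\ref{lem:suff} is a span-seminorm form of their condition.
Zanette et al.\ \cite{Zanette19} control the amplification of errors by anchor
states whose features contain all other features in their convex hull. For the
additive basis this requires all $N$ states. Hutter et al.\ \cite{Hutter19}
give conditions on the features for temporal-difference-like methods to
converge. These works give conditions on a chosen architecture.
Theorem~\ref{thm:main} optimizes over all continuous architectures.

Exponential lower bounds for planning with linear features, such as
\cite{Du20,Weisz21}, count simulator queries. They use nearly orthogonal
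vectors, as does Theorem~\ref{thm:half}. Our bounds hold even if Bellman updates
are computed exactly at every state, and they are specific to value iteration.
Indeed, approximate linear programming returns $v^*$ whenever $v^*\in\cF_d$
using only $\dim\cF_d$ variables \cite{Farias03}, and it is efficient when
variable elimination is \cite{Guestrin03}.

\subsection{Projections and sampling}

The least max-norm of a linear projection onto $\cF_d$ is a projection
constant. For binary variables Defant et al.\ \cite{Defant23} found its
asymptotics, which are of order $m^{d/2}$. Allowing a larger range leads to the
uniform approximation property of Banach spaces. Exponential lower bounds on
the rank of bounded \emph{linear} operators that fix a given subspace are known
there from Figiel, Johnson and Schechtman \cite{Figiel88}, and this is the
closest precedent for Theorem~\ref{thm:main}(a). We know of no earlier
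determination of the exponent, even for linear maps.

Several of our tools are borrowed. Averaging the derivative of a Lipschitz
retraction goes back to Lindenstrauss \cite{Lindenstrauss64}. Counting
parameters through continuous fitting rules, with lower bounds from the
Borsuk--Ulam theorem, is due to DeVore, Howard and Micchelli \cite{DeVore89};
see \cite{Cohen22} for a Lipschitz version. The maximal-volume basis in
Lemma~\ref{lem:rank} is a barycentric spanner \cite{Awerbuch08}. Simulating a
channel by a random sample of sufficient rate is the idea of Wyner's soft
covering argument \cite{Wyner75}. A related entropy threshold governs the
convex hull of random vertices of the cube \cite{Dyer92}.

\section{Conclusions}\label{s:conc}

We have determined the exponential growth rate of the number of parameters that
value iteration needs in order to be convergent and exact on sums of
local-scope functions. The rate is positive for every $\gamma>0$, and it is
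below that of the full table for every $\gamma<1$. Linear interpolation from a
uniform sample attains it.

The lower bounds concern a scheme that is fixed before the MDP is chosen. They
do not cover fitting rules that depend on the model or on earlier iterates, and
for a sampled scheme the bad MDP may depend on the sample. Two exponents remain
undetermined. One is the exponent for the weaker requirement of
Theorem~\ref{thm:half}. The other arises if a scheme may read every state but
only has to converge on fMDPs with few actions.

\appendix

\section{Proofs}

\subsection{Convergence forces a Lipschitz bound (Lemma \ref{lem:lip})}
\label{app:lip}

\emph{Step 1: test problems.} Let $r\in\Real^N$, and let $\mu_\bz$ be a product
distribution on $\bX$ for each $\bz\in\hX$. Consider the simple fMDP with
action set $\hX$ in which action $\bz$ draws the next state from $\mu_\bz$ and
pays
\[
 R(\bx,\bz)=r(\bz)-B\cdot\#\{i:\bx[i]\ne\bz[i]\}.
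\]
If $B\ge2\spn r+2\spn v$, then action $\bz$ attains the maximum in state $\bz$,
so
\begin{equation}\label{e:test}
 (\cT v)(\bz)=r(\bz)+\gamma\ip{\mu_\bz}{v}\qquad(\bz\in\hX).
\end{equation}
If all $\mu_\bz$ coincide, then $B\ge2\spn r$ gives \eqref{e:test} for every
$v$. We claim:
\begin{itemize}
\item[$(*)$] if $e:=\Pi u-\Pi u'\ne0$, then neither $u-u'$ nor $u'-u$ has all
its entries in $[\gamma\min e,\gamma\max e]$.
\end{itemize}
Suppose that $\sigma(u-u')$ does, with $\sigma=\pm1$. The product distributions
form a connected set containing the point masses. So we can choose $\mu_\bz$
with $\gamma\ip{\mu_\bz}{e}=\sigma(u-u')(\bz)$.

If $\sigma=1$, put $r(\bz)=u(\bz)-\gamma\ip{\mu_\bz}{\Pi u}$ on $\hX$. For
large $B$, \eqref{e:test} gives $\cT\Pi u=u$ and $\cT\Pi u'=u'$ on $\hX$. Then
$\Pi u$ and $\Pi u'$ are distinct fixed points of $\Pi\cT$. If $\sigma=-1$, put
$r(\bz)=u'(\bz)-\gamma\ip{\mu_\bz}{\Pi u}$. Now $\cT\Pi u=u'$ and
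$\cT\Pi u'=u$ on $\hX$, so $\Pi\cT$ has an orbit of period two. Both cases
contradict convergence, which proves $(*)$.

\emph{Step 2: restriction to a plane.} Fix $u,s\in\Real^N$ with
$\maxnorm s\le1$, and two states $\bx,\by$. For $a,c\in\Real$ put
$v_{a,c}=\Pi(u+as+c\one)$ and
\[
 p(a,c)=\tfrac\gamma2\bigl(v_{a,c}(\bx)-v_{a,c}(\by)\bigr),\qquad
 q(a,c)=\tfrac\gamma2\bigl(v_{a,c}(\bx)+v_{a,c}(\by)\bigr).
\]
Both functions are continuous. It suffices to prove $|p(a,0)-p(0,0)|\le|a|$.

Let $\Delta$ denote differences between two points of the $(a,c)$-plane. The
interval in $(*)$ contains $[\Delta q-|\Delta p|,\Delta q+|\Delta p|]$. The
difference of the two arguments of $\Pi$ has its entries in
$[\Delta c-|\Delta a|,\Delta c+|\Delta a|]$. Therefore $(*)$ implies, for both
signs,
\begin{equation}\label{e:cone}
 |\Delta p|\le|\Delta a|+|\Delta c\pm\Delta q|.
\end{equation}

Next we show that $q(a,\cdot)$ is $1$-Lipschitz. Let
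$g(c)=\gamma v_{a,c}(\bx)$. By $(*)$, $|g(c)-g(c')|\ne|c-c'|$ whenever $c<c'$.
These pairs form a connected set, so $g$ either decreases all distances or
increases all distances. Take the test problem with $r=u+as$ and all
$\mu_\bz=\delta_\bx$. There the numbers $c_t=\gamma v_t(\bx)$ obey
$c_{t+1}=g(c_t)$, with $c_0$ arbitrary. All these orbits have the same limit,
so $g$ decreases distances. The same holds with $\by$ in place of $\bx$, and
$q(a,\cdot)$ is the average of the two functions.

\emph{Step 3: averaging over constants.} By \eqref{e:cone} we can write
\[
 p(a,c)=\phi_+\bigl(a,c+q(a,c)\bigr)=\phi_-\bigl(a,c-q(a,c)\bigr),
\]
where $\phi_\pm$ are $1$-Lipschitz for the $L_1$ metric on subsets of
$\Real^2$. Extend them to $\Real^2$ with the same Lipschitz constant.

Fix $c_1<c_2$ and let $J(a)=\int_{c_1}^{c_2}p(a,c)\,dc$. The two maps
$c\mapsto c\pm q(a,c)$ are non-decreasing and Lipschitz, and their derivatives
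sum to $2$ almost everywhere. Changing variables gives
\[
 2J(a)=\int_{c_1+q(a,c_1)}^{c_2+q(a,c_2)}\phi_+(a,\xi)\,d\xi
      +\int_{c_1-q(a,c_1)}^{c_2-q(a,c_2)}\phi_-(a,\xi)\,d\xi .
\]
We pass from $a$ to $a'$ in two stages. First replace $a$ by $a'$ in the
integrands. The intervals have total length $2(c_2-c_1)$, so the right side
changes by at most $2(c_2-c_1)|a'-a|$. Then replace $a$ by $a'$ in the limits.
This changes the right side by $E_2-E_1$, where
\[
 E_i=\int_{q(a,c_i)}^{q(a',c_i)}
   \bigl(\phi_+(a',c_i+\xi)-\phi_-(a',c_i-\xi)\bigr)\,d\xi .
\]
By the intermediate value theorem, each $\xi$ in this integral equals
$q(a'',c_i)$ for some $a''$ between $a$ and $a'$. For that $a''$ we have
$\phi_+(a'',c_i+\xi)=p(a'',c_i)=\phi_-(a'',c_i-\xi)$. The integrand is
therefore at most $2|a'-a|$ in absolute value, and continuity of $q$ gives
$E_i=o(|a'-a|)$ as $a'\to a$. Hence
\[
 \limsup_{a'\to a}\frac{|J(a')-J(a)|}{|a'-a|}\le c_2-c_1\qquad\text{for every }a.
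\]
So $J$ is $(c_2-c_1)$-Lipschitz. Dividing by $c_2-c_1$ and shrinking
$[c_1,c_2]$ to $0$ gives $|p(a,0)-p(0,0)|\le|a|$. \qed

\subsection{The extremal problem (Lemma \ref{lem:Lambda})}\label{app:Lambda}

For $0\le\theta<\frac1{n-1}$,
\[
 \frac{d}{d\theta}\bigl(I_n(\theta)-I_n(-\theta)\bigr)
 =\frac{n-1}{n}\log\frac{1-(n-1)^2\theta^2}{1-\theta^2}\le0 .
\]
Thus $\theta\in S_\alpha$ implies $|\theta|\in S_\alpha$. This gives
$S_\alpha\subseteq[-\rho,\rho]$ and $\Lambda_1(\alpha)=1/\rho$.

(i) Take distinct non-zero nodes $\theta_1,\dots,\theta_d\in S_\alpha$, and
$\theta_0=0$. Lagrange interpolation gives $Q(1)=\sum_jc_jQ(\theta_j)$ with
\begin{equation}\label{e:lagrange}
 c_j=\prod_{0\le k\le d,\ k\ne j}\frac{1-\theta_k}{\theta_j-\theta_k},
 \qquad\text{and so}\qquad \Lambda_d(\alpha)\le\sum_{j=1}^d|c_j|.
\end{equation}
We show that some nodes give equality. Equip the $d$-dimensional space
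$\{Q:\deg Q\le d,\ Q(0)=0\}$ with the supremum norm on $S_\alpha$. Its dual
unit ball is the convex hull of the functionals $Q\mapsto\pm Q(\theta)$,
$\theta\in S_\alpha$. The functional $Q\mapsto Q(1)/\Lambda_d(\alpha)$ lies on
the boundary of this ball. By Carath\'eodory's theorem in a supporting
hyperplane, it is a convex combination of at most $d$ of those functionals.
Exactly $d$ distinct non-zero nodes must occur, since otherwise
$\theta\prod_j(\theta-\theta_j)$ would belong to the space and vanish at the
nodes but not at $1$. The coefficients are then those of \eqref{e:lagrange},
and equality holds.

If all these nodes are negative, replace them by their absolute values. They
stay in $S_\alpha$, and no $|c_j|$ increases. So we may assume that the largest
node $\theta_d$ is positive. Then $c_d\ge1$ by \eqref{e:lagrange}. Since
$\sum_{j=0}^dc_j=1$, we get
$|c_0|\le c_d-1+\sum_{0<j<d}|c_j|=\Lambda_d(\alpha)-1$.

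(ii) The endpoints of $S_\alpha$ are continuous in $\alpha$. Hence so are the
above norm and its dual, and therefore $\Lambda_d$. We have
$\Lambda_d(\log n)=1$, and $\Lambda_d(\alpha)\ge1/\rho\to\infty$ as
$\alpha\to0$. If $\alpha$ is increased, $\theta_d$ can be moved slightly to the
right. This strictly decreases $\sum_{j\ge1}|c_j|$ in \eqref{e:lagrange}, so
$\Lambda_d$ is strictly decreasing.

(iii) Let $n=2$, so that $S_\alpha=[-\rho,\rho]$. Among polynomials of degree
at most $d$ bounded by $1$ on this interval, $T_d(\theta/\rho)$ is the largest
at $\theta=1$. For odd $d$ it vanishes at $0$, which settles that case. For
even $d$ let
\[
 Q(\theta)=T_{d/2}\bigl((1+\cos\tfrac\pi d)\theta^2/\rho^2-\cos\tfrac\pi d\bigr).
\]
Then $Q$ is even, $Q(0)=0$, and $|Q|\le1$ on $S_\alpha$. Going left from
$\rho$, it takes the values $1,-1,1,\dots$ at $d/2$ points of $(0,\rho]$. Use
these points and their negatives as nodes. The signs of the coefficients
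\eqref{e:lagrange} alternate along all $d+1$ nodes, including $0$, starting
with $+$ at $\rho$. As $d$ is even, they are symmetric about $0$, so they agree
with $Q$ at every non-zero node. Thus
$Q(1)=\sum_{j\ge1}|c_j|\ge\Lambda_d(\alpha)$, and $Q$ is extremal. \qed

\subsection{The lower bound (Theorem \ref{thm:main}(a))}\label{app:lower}

Define the overlap of two states by
\[
 \theta(\bx,\bz):=\frac1{n-1}\Bigl(\frac nm\,\#\{i:\bx[i]=\bz[i]\}-1\Bigr).
\]
Let $0<\beta<\log n$. For fixed $\bz$ and uniform $\bx$, the number of
agreements is binomial. The overlap has mean $0$ and variance $1/((n-1)m)$.
Together with the Chernoff bound, this gives
\begin{equation}\label{e:tail}
 \Ex_\bx|\theta(\bx,\bz)|\le m^{-1/2},\qquad
 \Pr\nolimits_\bx\bigl(\theta(\bx,\bz)\notin S_\beta\bigr)\le2e^{-\beta m}.
\end{equation}
Let $Q$ attain $\Lambda_d(\beta)$. Since $Q(0)=0$, there is an $M$ with
$|Q(\theta)|\le M|\theta|$ on $[-1,1]$. The functions
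$f_\bx:=Q(\theta(\bx,\cdot))$ belong to $\cF_d$. For an $N\times N$ matrix $L$
put
\[
 \Phi(L):=\tfrac12\,\Ex_{\bx,\by}\ip{L_\bx-L_\by}{f_\bx-f_\by},
\]
where $\bx,\by$ are independent and uniform. The following bound is on a linear
function of $L$. It therefore passes to averages of low-rank matrices, even
though such averages may have large rank.

\begin{lemma}\label{lem:rank}
If $L$ has rank at most $K$, then
\[
 \Phi(L)\le\tau(L)\bigl(1+2Mm^{-1/2}+4MKe^{-\beta m}\bigr).
\]
\end{lemma}
\begin{proof}
Write $\tau=\tau(L)$, fix a state $\bx_0$, and put $\nu_\bx=L_\bx-L_{\bx_0}$.
Then $\|\nu_\bx\|_1\le2\tau$, and these vectors span a space of dimension
$k\le K$. Among them choose a basis $\nu_{\bx_1},\dots,\nu_{\bx_k}$ of maximal
volume. By Cramer's rule, every $\nu_\bx$ has coordinates in $[-1,1]$ in this
basis. Hence, entrywise,
\[
 |\nu_\bx|\le\omega:=\sum_{j=1}^k|\nu_{\bx_j}|\quad\text{for all }\bx,
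 \qquad\text{and}\qquad\|\omega\|_1\le2\tau K.
\]
Split $f_\bx-f_\by$ into its truncation to $[-1,1]$ and a remainder
$e_{\bx\by}$. The truncated part contributes at most $\tau$ to $\Phi(L)$. The
remainder satisfies
\[
 |e_{\bx\by}|=|e_{\by\bx}|=(|f_\bx-f_\by|-1)_+\le(|f_\bx|-1)_++|f_\by|.
\]
By symmetry in $\bx$ and $\by$, its contribution is at most
\begin{align*}
 \Ex_{\bx,\by}\ip{|\nu_\bx|}{|e_{\bx\by}|}
 &\le\sum_\bz\omega(\bz)\,\Ex_\bx(|f_\bx(\bz)|-1)_+
   +\Ex_\bx\sum_\bz|\nu_\bx(\bz)|\,\Ex_\by|f_\by(\bz)|\\
 &\le2\tau K\cdot2Me^{-\beta m}+2\tau Mm^{-1/2}.
\end{align*}
The last line uses \eqref{e:tail} and the bound $|Q|\le1$ on $S_\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Choose $\beta>0$ with $\alpha<\beta<\alpha_d^*(\gamma)$, so that
$\gamma\Lambda_d(\beta)>1$. Suppose that the scheme converges on all simple
fMDPs with $|\hX|$ actions. By Lemma~\ref{lem:lip}, the map
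\[
 \Psi(u):=\Pi u-(\Pi u)(\bx_0)\one
\]
is Lipschitz. By Rademacher's theorem it is differentiable almost everywhere.
Each derivative $L=D\Psi(u)$ has $\tau(L)\le1/\gamma$, again by
Lemma~\ref{lem:lip}.

Each derivative also has rank at most $K$. Otherwise $L$ would be injective on
some subspace of dimension $K+1$. For every $\eta>0$, the Borsuk--Ulam theorem
gives a unit vector $e$ in that subspace with $\cG(u+\eta e)=\cG(u-\eta e)$.
Then $0=\Psi(u+\eta e)-\Psi(u-\eta e)=2\eta Le+o(\eta)$, which is impossible
for small $\eta$. Lemma~\ref{lem:rank} now yields
\begin{equation}\label{e:ae}
 \gamma\,\Phi(D\Psi(u))\le1+2Mm^{-1/2}+4MKe^{-\beta m}
 \qquad\text{for almost all }u.
\end{equation}

Choose a basis $b_1,\dots,b_N$ of $\Real^N$ whose first $k$ members span
$\cF_d$. Consider the box in which the first $k$ coordinates range over
$[-\lambda,\lambda]$ and the others over $[-1,1]$. Let $L^\lambda$ be the
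average of $D\Psi$ over this box. We keep the scheme fixed and let
$\lambda\to\infty$. The boxes stay within a bounded distance of $\cF_d$. By
exactness and the Lipschitz property, $\Psi(u)=u-u(\bx_0)\one+O(1)$ on them,
uniformly in $\lambda$. Integrating along the direction $b_j$ gives
\[
 L^\lambda b_j=b_j-b_j(\bx_0)\one+O(1/\lambda)\qquad(j\le k).
\]
Now $\Phi(L)$ depends only on the vectors $Lf$, $f\in\cF_d$, modulo constants.
Hence
\[
 \lim_{\lambda\to\infty}\Phi(L^\lambda)=\Phi(\mathrm{Id})
 =Q(1)-\Ex_{\bx,\by}Q(\theta(\bx,\by))\ge\Lambda_d(\beta)-Mm^{-1/2}.
\]
Averaging \eqref{e:ae} over the boxes and using $K\le e^{\alpha m}$, we obtain
\[
 \gamma\Lambda_d(\beta)\le1+3Mm^{-1/2}+4Me^{-(\beta-\alpha)m}.
\]
Since $M$ depends only on $n,d,\beta$, this is false for large $m$.
\end{proof}

\subsection{The sampling construction (Theorem \ref{thm:main}(b))}
\label{app:upper}

We use the notation of Algorithm~\ref{alg} and put
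$\Lambda=\Lambda_d(\alpha')<1/\gamma$. Implicit constants do not depend on $m$.
For each variable choose an orthonormal basis under the uniform distribution
that includes the constant $1$. The products with at most $d$ non-constant
factors form an orthonormal basis $\chi_1=\one,\chi_2,\dots,\chi_D$ of $\cF_d$.
Here $D=O(m^d)$ and $\maxnorm{\chi_k}\le n^{d/2}$.

\emph{Truncation.} Under $\bz\sim W_{\theta_j,\bx}$, the quantity
$\log(NW_{\theta_j,\bx}(\bz))$ is a sum of $m$ independent bounded terms, each
with mean $I_n(\theta_j)\le\alpha'<\alpha''$. By Hoeffding's inequality, the
truncation in $\ell_{j,\bx}$ removes $W_{\theta_j,\bx}$-mass at most
$\eta:=e^{-\kappa m}$, for some $\kappa>0$. We may take
$\kappa<(\alpha-\alpha'')/2$.

\emph{Concentration.} Let $\psi=\chi_k\chi_l$. For uniform $\bz$ we have
$0\le\ell_{j,\bx}(\bz)\le e^{\alpha''m}$ and $\Ex\,\ell_{j,\bx}(\bz)\le1$. So
both the absolute value and the second moment of $\ell_{j,\bx}(\bz)\psi(\bz)$
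are $O(e^{\alpha''m})$. By Bernstein's inequality, its sample mean differs from
its expectation by more than $\eta$ with probability at most
$2\exp(-\Omega(\eta^2e^{(\alpha-\alpha'')m}))$. This is doubly exponentially
small in $m$. A union bound shows that, with probability tending to $1$,
\begin{equation}\label{e:moments}
 \ip{\mu_{j,\bx}}{\chi_k\chi_l}=\ip{W_{\theta_j,\bx}}{\chi_k\chi_l}+O(\eta)
 \qquad\text{for all }j,\bx,k,l.
\end{equation}
Assume \eqref{e:moments}. With $k=l=1$ it says that each non-negative measure
$\mu_{j,\bx}$ has mass $1+O(\eta)$. Note also that $\mu_{0,\bx}=\mu_0$.

\emph{Correction.} By \eqref{e:extrap} and \eqref{e:moments}, the residuals
$r_k=\chi_k(\bx)-\ip{\nu_\bx}{\chi_k}$ are $O(\eta)$. By the case $j=0$ of
\eqref{e:moments}, the Gram matrix $A_{kl}=\ip{\mu_0}{\chi_k\chi_l}$ is within
$O(D\eta)=o(1)$ of the identity in operator norm. So for large $m$ the required
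function exists, namely $g_\bx=\sum_k(A^{-1}r)_k\chi_k$, and
\[
 \|g_\bx\mu_0\|_1\le\ip{\mu_0}{g_\bx^2}^{1/2}=(r^TA^{-1}r)^{1/2}
 =O(\sqrt D\,\eta)=o(1),
\]
uniformly in $\bx$.

\emph{Conclusion.} Every row $H_\bx$ is supported on $\hX$ and satisfies
$\ip{H_\bx}{f}=f(\bx)$ for $f\in\cF_d$. Thus the scheme is $d$-exact, and in
particular $\Pi\one=\one$. Since $H_\bx=\delta_\bx$ on $\hX$, the product $GH$
is the identity. By Lemma~\ref{lem:Lambda}(i),
\[
 \|H_\bx-c_0\mu_0\|_1\le
 \begin{cases}
  1+|c_0|\le\Lambda,&\bx\in\hX,\\
  (1+O(\eta))\sum_{j\ge1}|c_j|+o(1)=\Lambda+o(1),&\bx\notin\hX.
 \end{cases}
\]
Hence $\tau(\Pi)\le\Lambda+o(1)$, which for large $m$ is below $1/\gamma$ by a
fixed margin. Lemma~\ref{lem:suff} gives convergence and the error bound. \qed

\subsection{Inexact linear schemes (Theorem \ref{thm:inexact})}
\label{app:inexact}

Let $0<\rho<1$. In Appendix~\ref{app:lower} take $d=1$, $\beta=I_n(\rho)$,
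$Q(\theta)=\theta/\rho$ and $M=1/\rho$. Then $\Ex_\by f_\by=0$ and
$f_\bx(\bx)=\maxnorm{f_\bx}=1/\rho$, so
\[
 \Phi(\Pi)=\Ex_\bx(\Pi f_\bx)(\bx)\ge(1-\epsilon)/\rho .
\]
Lemma~\ref{lem:lip} gives $\tau(\Pi)\le1/\gamma$, and Lemma~\ref{lem:rank} then
gives
\[
 (1-\epsilon)\gamma\le\rho+2m^{-1/2}+4Ke^{-mI_n(\rho)}.
\]
For each fixed $\rho<(1-\epsilon)\gamma$ this forces
$K=\Omega(e^{mI_n(\rho)})$, which proves the lower bound on the exponent. For
the explicit inequality take $\rho=\sqrt{2\log(Km)/m}$ and use
$I_n(\rho)\ge\rho^2/2$. If this $\rho$ is at least $1$, the inequality is
trivial.

For the upper bound, let $(G,H)$ be the scheme of Theorem~\ref{thm:main}(b) for
$d=1$ and discount factor $(1-\epsilon)\gamma$. Replace $G$ by $(1-\epsilon)G$.
The new scheme maps each $f\in\cF_1$ to $(1-\epsilon)f$. It is
$\gamma$-convergent, because $(1-\epsilon)\cT$ is the Bellman operator of an
MDP with discount factor $(1-\epsilon)\gamma$. \qed

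\begin{thebibliography}{99}

\bibitem{Awerbuch08}
B.~Awerbuch and R.~Kleinberg.
\newblock Online linear optimization and adaptive routing.
\newblock {\em Journal of Computer and System Sciences}, 74(1):97--114, 2008.

\bibitem{Boutilier00}
C.~Boutilier, R.~Dearden, and M.~Goldszmidt.
\newblock Stochastic dynamic programming with factored representations.
\newblock {\em Artificial Intelligence}, 121(1--2):49--107, 2000.

\bibitem{Cohen22}
A.~Cohen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk.
\newblock Optimal stable nonlinear approximation.
\newblock {\em Foundations of Computational Mathematics}, 22:607--648, 2022.

\bibitem{Farias03}
D.~P. de~Farias and B.~Van~Roy.
\newblock The linear programming approach to approximate dynamic programming.
\newblock {\em Operations Research}, 51(6):850--865, 2003.

\bibitem{Defant23}
A.~Defant, D.~Galicer, M.~Mansilla, M.~Masty{\l}o, and S.~Muro.
\newblock Asymptotic insights for projection, Gordon--Lewis and Sidon constants
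in Boolean cube function spaces.
\newblock arXiv:2302.00233, 2023.

\bibitem{DeVore89}
R.~A. DeVore, R.~Howard, and C.~Micchelli.
\newblock Optimal nonlinear approximation.
\newblock {\em Manuscripta Mathematica}, 63:469--478, 1989.

\bibitem{Du20}
S.~S. Du, S.~M. Kakade, R.~Wang, and L.~F. Yang.
\newblock Is a good representation sufficient for sample efficient
reinforcement learning?
\newblock In {\em ICLR}, 2020.

\bibitem{Dyer92}
M.~E. Dyer, Z.~F\"uredi, and C.~McDiarmid.
\newblock Volumes spanned by random points in the hypercube.
\newblock {\em Random Structures and Algorithms}, 3(1):91--106, 1992.

\bibitem{Figiel88}
T.~Figiel, W.~B. Johnson, and G.~Schechtman.
\newblock Factorizations of natural embeddings of $l_p^n$ into $L_r$, I.
\newblock {\em Studia Mathematica}, 89:79--103, 1988.

\bibitem{Gordon95}
G.~J. Gordon.
\newblock Stable function approximation in dynamic programming.
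\newblock In {\em ICML}, pages 261--268, 1995. Also Technical Report
CMU-CS-95-103.

\bibitem{Guestrin03}
C.~Guestrin, D.~Koller, R.~Parr, and S.~Venkataraman.
\newblock Efficient solution algorithms for factored MDPs.
\newblock {\em JAIR}, 19:399--468, 2003.

\bibitem{Hutter19}
M.~Hutter, S.~Yang-Zhao, and S.~J. Majeed.
\newblock Conditions on features for temporal difference-like methods to
converge.
\newblock arXiv:1905.11702, 2019.

\bibitem{Lindenstrauss64}
J.~Lindenstrauss.
\newblock On nonlinear projections in Banach spaces.
\newblock {\em Michigan Mathematical Journal}, 11:263--287, 1964.

\bibitem{Szita08}
I.~Szita and A.~L\H{o}rincz.
\newblock Factored value iteration converges.
\newblock arXiv:0801.2069, 2008.

\bibitem{Tsitsiklis96}
J.~N. Tsitsiklis and B.~Van~Roy.
\newblock Feature-based methods for large scale dynamic programming.
\newblock {\em Machine Learning}, 22:59--94, 1996.

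\bibitem{Weisz21}
G.~Weisz, P.~Amortila, and Cs.~Szepesv\'ari.
\newblock Exponential lower bounds for planning in MDPs with
linearly-realizable optimal action-value functions.
\newblock In {\em ALT}, 2021. arXiv:2010.01374.

\bibitem{Wyner75}
A.~D. Wyner.
\newblock The common information of two dependent random variables.
\newblock {\em IEEE Transactions on Information Theory}, 21(2):163--179, 1975.

\bibitem{Zanette19}
A.~Zanette, A.~Lazaric, M.~J. Kochenderfer, and E.~Brunskill.
\newblock Limiting extrapolation in linear approximate value iteration.
\newblock In {\em NeurIPS}, 2019.

\end{thebibliography}

\end{document}
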